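# The Number of Well-Conditioned Sampling Patterns in a Regular Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal with $P$ consecutive harmonics is determined by any $P$ samples in a regular grid of $N$ points, but its recovery is usually ill conditioned. This paper counts the sampling patterns for which it is not. If $P/N$ is bounded away from one, $K\to\infty$ and $P/\log^2K\to\infty$, then the fraction of patterns with condition number at most $K$ is

$$\exp\Big(-\Big(\frac{\pi^4}{2}+o(1)\Big)\frac{P(N-P)}{N\log^2K}\Big).$$

Here $K$ may grow arbitrarily slowly, and the formula extends to Vandermonde matrices with independent uniform nodes on the unit circle. If $P/N$ is also bounded away from zero, the same formula counts the patterns whose erasure polynomial weights, in Selva's FFT method, have dynamic range at most $K$. For a typical pattern of this last kind, the base-$K$ logarithms of the weights' moduli have the limit density $2\cos^2(\pi x)$ on $[-1/2,1/2]$.

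## I. Introduction

The missing samples problem asks for the values of a band-limited signal on a grid of $N$ points, given its values at $P$ of them, where $P$ is the number of harmonics. It appears when packets are lost, when a channel is estimated from pilots, and when a DFT code is decoded. Selva [1], improving on the burst error recovery technique [2], solved it in $O(N\log N)$ operations for each of the $\binom NP$ sampling patterns. With noise or finite precision, however, only some of these patterns are usable. It is then natural to ask how many.

The extreme cases are well understood. A long burst of missing samples produces an exponentially large condition number [3], whose exact rate was found by Shah and Urschel [4]. At the other end, perturbation theorems of Kadec and Avdonin type give sufficient conditions for a bounded condition number [5], [6]. Boundedness itself is characterized by separation together with a Muckenhoupt condition [7], [8].

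For random patterns, severe noise amplification was observed numerically in [9]. The closest results seem to be those of Tucci and Whiting [10], [11] on independent uniform nodes. They connected the nodal polynomial with the Brownian bridge, and showed that the condition number exceeds $\exp(c\sqrt P)$ with probability close to one if $c$ is small. So well-conditioned patterns are rare. These results do not determine how rare, and we have found no earlier asymptotic count.

This paper gives the count, with its sharp constant, in two theorems. The first concerns the condition number, which is independent of the algorithm. The second concerns the dynamic range of the weights in [1]. The starting point is the observation in [1, Th. 2] that the logarithm of the weights is the convolution of the pattern with a fixed kernel. This convolution behaves like the conjugate function of a random walk, and a pattern is stable when that function stays in a narrow strip.

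For the random walk itself, the probability of staying in a strip is given by Mogul'skii's theorem [12]. The conjugate function is harder for two reasons. Its kernel decays like $1/x$, so bounded local errors can add up to order $\log P$. Also, the estimate of the log condition number by the range of a potential in [4, Th. 1.5] has an error term of at least that order. Either error may exceed $\log K$ by an arbitrary factor. We avoid both by means of inequalities whose constants do not depend on $P$ or $N$.

Sec. II relates the condition number and the weights to one potential. Secs. III and IV present the two theorems, and Sec. V gives three examples. Two lemmas are proved in the appendices.

### A. Notation and basic concepts

The conventions are the following.

- $j\equiv\sqrt{-1}$, $I_N\equiv\{0,\dots,N-1\}$, and logarithms are natural.
- A *pattern* is a set $J\subset I_N$ with $P$ elements, and $J^c\equiv I_N\setminus J$. A random pattern is uniform among all $\binom NP$.
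- Given a threshold $K$, we put
$$\rho\equiv P/N,\qquad v\equiv1-\rho,\qquad \ell\equiv\log K,\qquad \tau\equiv\pi^2vP/\ell^2.$$
- For a fixed $\rho_1<1$, limits are taken along any sequence of triples $(N,P,K)$ such that
$$\rho\le\rho_1,\qquad \ell\to\infty,\qquad P/\ell^2\to\infty.\tag{1}$$
- $C$ and $c$ are positive constants that depend only on fixed parameters, such as $\rho_1$.
- Functions of $x$ have period $P$. We write $\|f\|^2\equiv\int_0^Pf^2$ and $\operatorname{osc}f\equiv\sup f-\inf f$. Matrix norms are spectral.

Define
$$r\equiv e^{-2\pi/P},\qquad L(x)\equiv\log|1-re^{j2\pi x/P}|,\qquad (\mathcal Lf)(x)\equiv\int_0^PL'(x-y)f(y)\,dy.$$
The operator $\mathcal L$ multiplies the $p$th Fourier coefficient by $-j\pi\operatorname{sgn}(p)r^{|p|}$. Thus $\mathcal L=\pi\mathcal A\mathcal H$, where $\mathcal H$ is the conjugate function operator and $\mathcal A$ is the Poisson average with multiplier $r^{|p|}$. Both are contractions in $L^2$.

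For $|x|\le P/2$ we have $|1-re^{j2\pi x/P}|\ge c(1+|x|)/P$, and therefore
$$|L'(x)|\le\frac{C}{1+|x|},\qquad |L''(x)|\le\frac{C}{(1+|x|)^2}.\tag{2}$$
It follows that, for $H\ge2$,
$$|f|\le A\ \text{ and }\ \sup_{0\le x\le P}\Big|\int_0^xf\Big|\le AH\quad\Longrightarrow\quad|\mathcal Lf|\le CA\log H.\tag{3}$$
Indeed, the points within distance $H$ of $x$ contribute at most $CA\log H$, and the others contribute at most $CA$ after an integration by parts.

We also use four classical results. In the first two, $X$ is a centered Gaussian vector and $Q$ is a closed symmetric convex set.

- *Anderson* [13]. If $X'$ is independent of $X$, then $\Pr(X+X'\in Q)\le\Pr(X\in Q)$.
- *Šidák* [14]. If $Q'$ is a symmetric slab, then $\Pr(X\in Q\cap Q')\ge\Pr(X\in Q)\Pr(X\in Q')$.
- *Kolmogorov.* A standard Brownian bridge on $[0,1]$ stays in $[-a,a]$ with probability $\frac{\sqrt{2\pi}}a\sum_{k\ge1}e^{-(2k-1)^2\pi^2/(8a^2)}$.
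- *Hoeffding* [15]. The number of marked items in $k$ draws without replacement differs from its mean by more than $t$ with probability at most $2e^{-2t^2/k}$.

## II. Stability of the missing samples problem

Let $s(t)=\sum_{p\in I_P}S_pe^{j2\pi pt/N}$ be known at the instants $n\in J$. The linear system for the coefficients has matrix and condition number
$$V\equiv[e^{j2\pi np/N}]_{n\in J,\,p\in I_P},\qquad\kappa\equiv\|V\|\,\|V^{-1}\|.$$

The method in [1] employs the erasure polynomial
$$\phi(t)\equiv\prod_{n\in J^c}(e^{j2\pi t/N}-e^{j2\pi n/N}).$$
It multiplies the known samples by $\phi(n)$, differentiates with two FFTs, and divides by $\phi'(n)$ at the missing instants. The moduli of its weights and their dynamic range are
$$w_n\equiv\begin{cases}|\phi(n)|,&n\in J,\\|\phi'(n)|,&n\in J^c,\end{cases}\qquad W\equiv\frac{\max_nw_n}{\min_nw_n}.$$
An error in the FFT stage of size $\epsilon$, relative to the norm of that stage's input, produces an output error of at most $\epsilon W$ relative to the norm of the known samples.

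It is convenient to rescale time so that the known samples have unit density. Put $x_n\equiv\rho(n+1/2)$ and $z_n\equiv e^{j2\pi x_n/P}$. The half-step shift changes neither $\kappa$ nor $w_n$. We call $x_n$, $n\in J$, the *nodes*, and define
$$q(z)\equiv\prod_{n\in J}(z-z_n),\qquad U(x)\equiv\log|q(re^{j2\pi x/P})|=\sum_{n\in J}L(x-x_n).$$
The discrepancy of the pattern is
$$D(x)\equiv\#\{n\in J:x_n\le x\}-x,\qquad0\le x\le P.$$
Since $L$ has zero mean, so does $U$, and an integration by parts gives
$$U=\mathcal LD.\tag{4}$$
This is a smoothed form of the convolution in [1, Th. 2]. The following lemma is proved in Appendix A.

**Lemma 1.**

(a) For all $x$ and $x'$, $|U(x)-U(x')|\le\log(1+4\pi\kappa|x-x'|)$.

(b) If $\ell\ge2$, $\kappa\le K^2$ and $|x-x'|\le\ell^2$, then $|D(x)-D(x')|\le C\ell\log\ell$.

(c) Suppose the nodes are cyclically separated by at least $\delta\le1/2$, and each unit interval contains at most $m$ of them. Then $\log\kappa\le\operatorname{osc}U+Cm\log(1/\delta)$.

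(d) If $\rho\ge\rho_0$ for a fixed $\rho_0>0$, then
$$|U''|\le C,\qquad|\log w_n+U(x_n)|\le C\quad(n\in I_N),\qquad|\log W-\operatorname{osc}U|\le C.$$

Parts (c) and (d) give $\kappa\le CW$ when $\rho\ge\rho_0$. In the other direction, $\kappa$ controls $U$ only locally, and $W$ may be unbounded while $\kappa$ is bounded (Sec. V-A).

## III. Number of well-conditioned patterns

**Theorem 1.** *Under (1), the number of patterns with $\kappa\le K$ is*
$$\binom NP\exp\Big(-\Big(\frac{\pi^4}2+o(1)\Big)\frac{P(N-P)}{N\log^2K}\Big).\tag{5}$$

Since the sequence in (1) is arbitrary, the term $o(1)$ is uniformly small once $K$ and $P/\log^2K$ are large. In particular, the theorem applies to a large constant $K$. If $N\to\infty$ with $P/N\to\rho\in(0,1)$, then the upper and lower limits of $N^{-1}\log\#\{J:\kappa\le K\}$ both have the form
$$-\rho\log\rho-(1-\rho)\log(1-\rho)-\Big(\frac{\pi^4}2+o(1)\Big)\frac{\rho(1-\rho)}{\log^2K},\qquad K\to\infty.$$
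Thus, doubling the number of digits that one is prepared to lose asymptotically divides the entropy deficit by four.

In probabilistic terms, (5) reads $\Pr(\kappa\le K)=\exp(-(\pi^2/2+o(1))\tau)$. The next three sub-sections prove this.

### A. Comparison with a Brownian bridge

Let $B$ be a Brownian bridge on $[0,P]$ with variance rate $v$, and let $Z\equiv\pi\mathcal HB$. The Fourier coefficients of $B$ with positive index are independent circular Gaussians, so their joint law is unchanged on multiplying them by $-j$. Therefore $Z-Z(0)$ is a Brownian bridge with variance rate $\pi^2v$.

We compare $D$ with $B$ on cells that are long, but much shorter than $\ell^2$. Put
$$M\equiv\lfloor P/\ell^{7/4}\rfloor,\qquad h\equiv P/M.$$
Then $h\sim\ell^{7/4}$ and $M\asymp\tau\ell^{1/4}$. Split the grid into $M$ runs of $N_i\in\{\lfloor N/M\rfloor,\lceil N/M\rceil\}$ consecutive points. The $i$th run lies symmetrically in a *cell* $[a_{i-1},a_i]$ of length $h_i\equiv\rho N_i=h+O(1)$, where $a_0=0$ and $a_M=P$. Define
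$$\mathbf D\equiv(D(a_i))_{0<i<M},\qquad\mathbf B\equiv(B(a_i))_{0<i<M}.$$
The vector $\mathbf D$ belongs to the shifted lattice $\Lambda\equiv\prod_{0<i<M}(\mathbb Z-a_i)$.

For $\mathbf X\in\mathbb R^{M-1}$, we set $X_0=X_M=0$ and write $\overline{\mathbf X}$ for the piecewise linear function with value $X_i$ at $a_i$. Then
$$D=\overline{\mathbf D}+f,\qquad B=\overline{\mathbf B}+g,$$
where $g$ consists of one Brownian bridge per cell and is independent of $\mathbf B$.

A point $\mathbf d\in\Lambda$ with increments $y_i\equiv d_i-d_{i-1}$ corresponds to $k_i\equiv h_i+y_i$ nodes in the $i$th cell. We call it *moderate* if
$$\max_i|y_i|\le\ell\log^2\ell\qquad\text{and}\qquad\sum_iy_i^2\le Mh\log^2\ell.\tag{6}$$

**Lemma 2.** *There is a measurable map $R:\mathbb R^{M-1}\to\Lambda$ such that*
$$|R(\mathbf X)_i-X_i|\le2,\qquad\big|\mathcal L\big(\overline{R(\mathbf X)}-\overline{\mathbf X}\big)\big|\le C\log\ell,\tag{7}$$
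*and, uniformly over moderate $\mathbf d$,*
$$\Pr(\mathbf D=\mathbf d)=e^{o(\tau)}\Pr(R(\mathbf B)=\mathbf d).\tag{8}$$

*Proof.* We round with error feedback, as in a sigma-delta quantizer. Let $\omega_i\equiv(h_i+h_{i+1})/2$ and $e_i\equiv R(\mathbf X)_i-X_i$. For $i=1,2,\dots$, take the unique $R(\mathbf X)_i\in\mathbb Z-a_i$ for which
$$E_i\equiv\sum_{k\le i}\omega_ke_k\in[-\omega_i/2,\omega_i/2).$$
Then $|e_i|\le2$. Also $\int_0^{a_i}\overline{\mathbf e}=E_{i-1}+h_ie_i/2=O(h)$, so (3) gives (7).

Each fiber $R^{-1}(\mathbf d)$ has volume one. This follows from Fubini's theorem, because within the fiber $X_i$ ranges over an interval of length one once $X_1,\dots,X_{i-1}$ are given.

Let $b(n,k)\equiv\binom nk\rho^k(1-\rho)^{n-k}$. Then
$$\Pr(\mathbf D=\mathbf d)=\frac{\prod_ib(N_i,k_i)}{b(N,P)},\qquad b(N,P)\sim(2\pi vP)^{-1/2}.$$
For $|y_i|\le\ell\log^2\ell$, Stirling's formula gives, uniformly in $0<\rho\le\rho_1$,
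$$b(N_i,k_i)=\frac1{\sqrt{2\pi vh_i}}\exp\Big(-\frac{y_i^2}{2vh_i}+O\Big(\frac{1+|y_i|}h+\frac{|y_i|^3}{h^2}\Big)\Big).\tag{9}$$
Without the error terms, these expressions give exactly the density of $\mathbf B$ at $\mathbf d$. Moving to any point of the fiber changes each $y_i$ by at most 4, and this is absorbed by the same error terms. By (6), the errors add up to $O(M\ell^{-3/4}\log^4\ell)=o(\tau)$. Integration over the fiber gives (8). ∎

Next, condition on $\mathbf D=\mathbf d$ with $\mathbf d$ moderate. The cells then contain independent uniform subsets of $k_i\le2\min(h,h_i)$ grid points. Within the $i$th cell, $f(x)$ is the number of nodes in $[a_{i-1},x]$ minus $k_i(x-a_{i-1})/h_i$, and its mean has modulus at most one.

Let $A_i$ be the supremum of $|f|$ on this cell. Apply Hoeffding's inequality at no more than $2h$ points with spacing at most one, and use the monotonicity of the count between them. The result is
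$$\Pr(A_i>t+3\mid\mathbf D=\mathbf d)\le4h\,e^{-t^2/h}.\tag{10}$$

### B. Lower bound

Fix $0<\eta<1$ and put $A\equiv\sqrt h\log\ell$, so that $A\log\ell=o(\ell)$.

*The cell counts.* By Anderson's inequality, the identity $\mathcal LB=\mathcal AZ$, and Kolmogorov's formula,
$$\begin{aligned}
\Pr\big(\operatorname{osc}\mathcal L\overline{\mathbf B}\le(1-\eta)\ell\big)&\ge\Pr\big(\operatorname{osc}\mathcal LB\le(1-\eta)\ell\big)\\
&\ge\Pr\big(\sup|Z-Z(0)|\le(1-\eta)\ell/2\big)\\
&\ge\exp\Big(-\frac{\pi^2\tau}{2(1-\eta)^2}\Big).
\end{aligned}$$
Impose in addition the $M$ conditions $|B(a_i)-B(a_{i-1})|\le A-4$. By Šidák's inequality, the probability is multiplied by at least $(1-2e^{-c\log^2\ell})^M=e^{-o(\tau)}$.

Let $\Gamma$ be the image under $R$ of the resulting set of vectors. By (7), each $\mathbf d\in\Gamma$ has $|y_i|\le A$, so it is moderate, and
$$\operatorname{osc}\mathcal L\overline{\mathbf d}\le(1-\eta)\ell+C\log\ell.\tag{11}$$
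From (8),
$$\Pr(\mathbf D\in\Gamma)\ge\exp\Big(-\frac{\pi^2\tau}{2(1-\eta)^2}-o(\tau)\Big).\tag{12}$$

*The positions within the cells.* Condition on $\mathbf D=\mathbf d\in\Gamma$ and put $\delta\equiv\ell^{-3}$. Call a cell *good* if $A_i\le A$ and its nodes are at distance at least $\delta$ from one another and from its ends.

The separation is automatic if $\rho\ge2\delta$. Otherwise, at most $4\delta/\rho$ grid points lie within $\delta$ of any given point. A grid point is a node with probability at most $2\rho$, and a pair consists of nodes with probability at most $4\rho^2$. Together with (10), this shows that a cell fails to be good with probability at most $Ch\delta$. So all cells are good with probability at least $e^{-CP\delta}=e^{-o(\tau)}$.

*The long-range effect.* The bound $|f|\le A$ alone would only give $|\mathcal Lf|\le CA\log P$. To remove the dependence on $P$, we make the contributions of distant cells cancel. This plays the role that screening has for log gases [16].

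Collect consecutive cells into groups of $\lceil\ell\rceil$, the last one possibly shorter. There are $G\le M/\ell+1=o(\tau)$ groups. To *flip* a group is to reflect the nodes of each of its cells about that cell's midpoint. A flip preserves $\mathbf D$ and goodness, and it changes the sign of the integral of $f$ over the group. This integral is $O(Ah\ell)$.

Scan the groups from left to right, and flip each one if necessary so that its integral opposes the running sum. The resulting pattern satisfies
$$\sup_{0\le x\le P}\Big|\int_0^xf\Big|\le CAh\ell.\tag{13}$$
Thus every orbit under flips contains a pattern satisfying (13). An orbit has at most $2^G$ elements, so (13) holds for a fraction at least $2^{-G}=e^{-o(\tau)}$ of the patterns with $\mathbf D=\mathbf d$ and all cells good.

For these patterns, (3) gives $|\mathcal Lf|\le CA\log\ell=o(\ell)$. By (4) and (11),
$$\operatorname{osc}U\le(1-\eta)\ell+o(\ell).$$
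A unit interval contains at most $3A$ nodes, since $|f|\le A$ and $\overline{\mathbf d}$ has slope of modulus at most one. Lemma 1(c) then gives $\log\kappa\le(1-\eta)\ell+o(\ell)$. Combining this with (12),
$$\Pr\big(\kappa\le K,\ \operatorname{osc}U\le(1-\eta/2)\ell\big)\ge\exp\Big(-\frac{\pi^2\tau}{2(1-\eta)^2}-o(\tau)\Big).\tag{14}$$
Since $\eta$ is arbitrary, this is the lower bound in (5).

### C. Upper bound

Let $\mathcal E$ be any family of patterns with $\kappa\le K^2$, and put $\varepsilon\equiv\ell^{-1/5}$. Write $U_J$ for the potential of the pattern $J$. We first show that
$$\Pr(\mathcal E)\le e^{o(\tau)}\Pr\big(\|Z-U_J\|^2\le\varepsilon P\ell^2\text{ for some }J\in\mathcal E\big)+2e^{-M}.\tag{15}$$
The last term will be negligible, because $M/\tau\to\infty$.

By Lemma 1(b), every pattern in $\mathcal E$ satisfies the first condition in (6). Under that condition, (9) gives $b(N_i,k_i)\le Ch^{-1/2}e^{-y_i^2/(4h)}$. Hence the probability that the first condition holds and the second fails is at most
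$$C\sqrt P\,e^{-M\log^2\ell/8}\prod_i\sum_{y\in\mathbb Z-h_i}Ch^{-1/2}e^{-y^2/(8h)}\le e^{-M}.$$
Here we have used that each sum is bounded and that $P\le M\ell^2$.

Given a moderate $\mathbf D$, (10) implies $\mathrm E\,e^{A_i^2/(4h)}\le Ch$. By independence and Markov's inequality, $\sum_iA_i^2\le Mh\log^2\ell$ except with probability $e^{-M}$.

So, after discarding a probability of at most $2e^{-M}$, we are left with a family $\mathcal E'\subset\mathcal E$ in which $\mathbf D$ is moderate and $\|f\|^2\le2Ph\log^2\ell$. Let $\Gamma'$ be the set of its vectors $\mathbf D$. By (8),
$$\Pr(\mathcal E')\le e^{o(\tau)}\Pr(R(\mathbf B)\in\Gamma').$$

Suppose that $R(\mathbf B)$ equals the vector $\mathbf D$ of some $J\in\mathcal E'$. From (4),
$$Z-U_J=\pi\mathcal H\big[g+(\overline{\mathbf B}-\overline{\mathbf D})+(\overline{\mathbf D}-\mathcal A\overline{\mathbf D})-\mathcal Af\big].$$
We bound the four terms in turn.

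- We have $\mathrm E\|g\|^2=\sum_ivh_i^2/6\le Ph/2$. So $\|g\|^2\le Ph$ with probability at least $1/2$, independently of $\mathbf B$.
- The second term has modulus at most 2, by (7).
- The third has norm at most $\|\overline{\mathbf D}{}'\|\le\sqrt P$, because $1-r^{|p|}\le2\pi|p|/P$.
- The fourth has norm at most $\|f\|$.

So $\|Z-U_J\|^2\le CPh\log^2\ell\le\varepsilon P\ell^2$ with conditional probability at least $1/2$. This proves (15).

It remains to estimate a Brownian probability. Define
$$Y(t)\equiv\frac{Z(\ell^2t/(\pi^2v))-Z(0)}\ell,\qquad0\le t\le\tau,$$
which is a Brownian bridge with unit variance rate. Fix an integer $T\ge1$, a number $\theta\ge0$ and a bounded Lipschitz function $\psi$. (The case $\theta>0$ is needed only in Sec. IV.) For a continuous path $y$ on $[0,T]$, put
$$\Phi_\varepsilon(y)\equiv\sup_{a,u}\Big\{\theta\int_0^T\psi(u)\,dt-\varepsilon^{-1/2}\int_0^T(y-a-u)^2\,dt\Big\},$$
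where $a$ is a real constant and $u:[0,T]\to[0,1]$ is measurable. Let $\Sigma$ be the sum of $\Phi_\varepsilon$ over the restrictions of $Y$ to the first $\lfloor\tau/T\rfloor-1$ blocks of length $T$. Finally, let $\lambda(\theta)$ be the lowest Dirichlet eigenvalue of $-\frac12\frac{d^2}{dx^2}-\theta\psi$ on $[0,1]$. The next lemma is proved in Appendix B.

**Lemma 3.** *There are numbers $\eta_T$, tending to zero as $T\to\infty$, such that for each fixed $T$*
$$\limsup\tau^{-1}\log\mathrm E\,e^\Sigma\le-\lambda(\theta)+\eta_T.$$

Now take $\mathcal E=\{J:\kappa\le K\}$ and $\theta=0$, so that $\lambda(0)=\pi^2/2$. A block has length $O(\ell^2)$ in the variable $x$. By Lemma 1(a), the oscillation of $U_J/\ell$ on it is at most $1+O(\log\ell/\ell)$. So, on each block, $U_J/\ell$ is a constant plus a function with values in $[0,1]$, up to an error $O(\log\ell/\ell)$.

On the event in (15), the squared distances from $Y$ to such functions therefore add up to at most $3\varepsilon\tau$. This gives $\Sigma\ge-3\sqrt\varepsilon\,\tau$. Markov's inequality, Lemma 3 and (15) yield
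$$\limsup\tau^{-1}\log\Pr(\kappa\le K)\le-\pi^2/2+\eta_T.$$
Letting $T\to\infty$ completes the proof of Theorem 1. ∎

## IV. Range and distribution of the erasure polynomial weights

**Theorem 2.** *Assume (1), and also $\rho\ge\rho_0$ for a fixed $\rho_0>0$. Then the number of patterns with $W\le K$ is also given by (5). If $J$ is uniform among these patterns then, for every bounded Lipschitz function $\psi$,*
$$\frac1N\sum_{n\in I_N}\psi\Big(\frac{\log w_n}{\log K}\Big)\longrightarrow\int_{-1/2}^{1/2}\psi(x)\,2\cos^2(\pi x)\,dx\quad\text{in probability.}\tag{16}$$

The first statement says that bounding the weights of the FFT method costs the same entropy, to leading order, as bounding the condition number of the problem. It compares exponents, and does not assert that most patterns with $\kappa\le K$ have $W\le K$. The density in (16) is the classical stationary density of a Brownian motion conditioned to remain in an interval [17].

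*Proof of Theorem 2.* The lower bound on the count follows from (14) and Lemma 1(d). The upper bound follows from Theorem 1, since $W\le K$ implies $\kappa\le CK$.

For (16), put $u_J\equiv(U_J-\min U_J)/\ell$. If $W\le K$, then $0\le u_J\le1+C/\ell$. Take $\gamma>0$ and a bounded Lipschitz $\psi$ with $\int_0^1\psi(x)\sin^2(\pi x)\,dx=0$. Consider the family
$$\mathcal E\equiv\Big\{J:\ W\le K,\ \frac1P\int_0^P\psi(u_J)\,dx\ge\gamma\Big\}.$$
Its patterns have $\kappa\le K^2$ for large $K$, so (15) applies. On the event in (15), we may take $u=\min(u_J,1)$ in every block, which gives $\Sigma\ge(\theta\gamma-o(1))\tau$. Markov's inequality and Lemma 3, followed by $T\to\infty$, yield
$$\limsup\tau^{-1}\log\Pr(\mathcal E)\le-\lambda(\theta)-\theta\gamma.$$

The eigenvalue $\lambda(0)$ is simple, with normalized eigenfunction $\sqrt2\sin(\pi x)$. Hence $\lambda'(0)=-2\int_0^1\psi(x)\sin^2(\pi x)\,dx=0$, and $\lambda(\theta)+\theta\gamma>\pi^2/2$ for small $\theta>0$. It follows that $\Pr(\mathcal E\mid W\le K)\to0$.

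We may apply this to $\pm\psi$ after subtracting a constant. So, conditionally on $W\le K$ and for every bounded Lipschitz $\psi$,
$$\frac1P\int_0^P\psi(u_J)\,dx\longrightarrow\int_0^1\psi(x)\,2\sin^2(\pi x)\,dx\quad\text{in probability.}$$
In particular, the mean of $u_J$ tends to $1/2$. Since $U_J$ has zero mean, this says that $\min U_J/\ell\to-1/2$. Therefore $U_J/\ell$ has the limit density $2\cos^2(\pi x)$ on $[-1/2,1/2]$.

Finally, $|U''|\le C$ and $\operatorname{osc}U\le\ell+C$ imply $|U'|\le C\sqrt\ell$, by Taylor's formula with step $\sqrt\ell$. Lemma 1(d) then gives $\log w_n=-U(x)+o(\ell)$ for $|x-x_n|\le\rho/2$. The limit density is even, so (16) follows. ∎

## V. Examples

### A. A well-conditioned pattern with unbounded weight range

Let $P$ be odd and $N=3P$. Take the samples $3p$ for $0\le p<P/2$, and $3p+1$ for $P/2<p<P$. The nodes lie within $\alpha=1/6$ of the uniform grid $p+1/3$. For an odd number of nodes and $\alpha<1/4$, the discrete Kadec theorem [5, Cor. 2.3] gives
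$$\kappa\le\frac{2-\cos\pi\alpha+\sin\pi\alpha}{\cos\pi\alpha-\sin\pi\alpha},$$
which is less than 5 in this case.

On the other hand, $D$ is one third of the indicator of $[0,(P+1)/2]$, plus a bounded function with zero integral on each $[p,p+1]$. By (3) and (4),
$$U(x)=\tfrac13\big(L(x)-L(x-(P+1)/2)\big)+O(1).$$
Since $L(0)=-\log P+O(1)$, we obtain $\operatorname{osc}U=\frac23\log P+O(1)$, and hence $W\asymp N^{2/3}$. So the two theorems count different families, even if $K$ is changed by a constant factor.

### B. Jittered sampling

The jittered scheme tested in [1] takes $N=aP$ and selects one sample from each run of $a$ grid points. For a fixed integer $a\ge2$, its $a^P$ patterns form a fraction
$$(1-1/a)^{(a-1)P}e^{O(\log N)}\le2^{-P+o(P)}$$
of all patterns. The exponential rate in (5) tends to zero as $K$ grows. So, for a sufficiently large constant $K$, the patterns with $W\le K$ outnumber all jittered patterns by a factor exponential in $P$.

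### C. Independent sampling positions

Let $V$ be the $P\times P$ Vandermonde matrix with independent uniform nodes on the unit circle. If $K\to\infty$ and $P/\log^2K\to\infty$, then
$$\Pr(\kappa\le K)=\exp\Big(-\Big(\frac{\pi^4}2+o(1)\Big)\frac P{\log^2K}\Big).\tag{17}$$
To see this, fix $P$ and $K$ and let $N\to\infty$. The nodes of a random pattern converge in law to independent nodes, and $\kappa$ is continuous where the nodes are distinct. So the probability in (17) lies between $\limsup_N\Pr_N(\kappa\le K)$ and $\liminf_N\Pr_N(\kappa\le2K)$, where $\Pr_N$ refers to the grid of size $N$. Theorem 1 is uniform in $N$, and (17) follows.

This is the model of [10]. Formula (17) gives the sharp exponential rate of its lower tail over the whole range $1\ll\log K\ll\sqrt P$.

## VI. Conclusions

We have counted the sampling patterns for which the missing samples problem has condition number at most $K$. In the regime (1), this requirement lowers the logarithm of the number of patterns by $(\pi^4/2+o(1))P(N-P)/(N\log^2K)$. When $P/N$ is also bounded away from zero, the same loss applies to the dynamic range of the erasure polynomial weights, whose normalized logarithms then follow a squared-cosine law. The results are asymptotic, and we have not obtained a rate for the term $o(1)$.

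## Appendix A. Proof of Lemma 1

**(a)** Let $l_n$, $n\in J$, be the Lagrange polynomials of the points $z_n$, and take $|z|=|\zeta|=r$. As a function of $z$, the quotient $(1-q(z)/q(\zeta))/(\zeta-z)$ is a polynomial of degree less than $P$, with value $1/(\zeta-z_n)$ at $z_n$. This gives Hermite's identity
$$\frac{q(z)}{q(\zeta)}=1-(\zeta-z)\sum_{n\in J}\frac{l_n(z)}{\zeta-z_n}.$$
The vector $(l_n(z))$ has norm at most $\sqrt P\|V^{-1}\|$. Moreover, $|\zeta-z_n|=|1-\bar\zeta z_n|$ and
$$\frac1{1-\bar\zeta z_n}=\frac1{1-(\bar\zeta z_n)^P}\sum_{p\in I_P}\bar\zeta^pz_n^p.$$
Since $r^P=e^{-2\pi}$, the vector $(1/(\zeta-z_n))$ has norm at most $2\sqrt P\|V\|$. By the Cauchy–Schwarz inequality,
$$|q(z)/q(\zeta)|\le1+2P\kappa|\zeta-z|.$$
For the points corresponding to $x$ and $x'$ we have $|\zeta-z|\le2\pi|x-x'|/P$, and (a) follows.

**(b)** The function
$$F(\xi)\equiv\sum_{n\in J}\log\big(1-e^{j2\pi(\xi-x_n)/P}\big)$$
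is analytic and bounded for $\operatorname{Im}\xi\ge1$, and $\operatorname{Re}F(x+j)=U(x)$. The Schwarz formula for the half-plane and part (a) give, for $2\le y\le\ell^2$,
$$|F'(x+jy)|\le\frac1\pi\int_{\mathbb R}\frac{|U(t)-U(x)|}{(t-x)^2+(y-1)^2}\,dt\le\frac{C\ell}y.\tag{18}$$
Let $0\le x'-x\le\ell^2$. Integrate $F'$ from $x+2j$ up to height $\ell^2$, then across, and then down to $x'+2j$. We obtain
$$|F(x'+2j)-F(x+2j)|\le C\ell\log\ell.\tag{19}$$

Direct differentiation shows that $\operatorname{Im}F'(x+2j)=\pi(1-\mu(x))$, where
$$\mu(x)\equiv\frac1\pi\sum_t\frac2{(x-t)^2+4}$$
and $t$ runs over the periodic extension of the nodes. By (18), $\mu\le C\ell$, so each unit interval contains at most $C\ell$ nodes.

Compare $\int_x^{x'}\mu$ with the number of nodes in $(x,x']$. A node at distance $d$ from the nearer endpoint contributes $O(1/(1+d))$ to the difference, and $O(\ell^2/d^2)$ if $d>\ell^2$. So the difference is $O(\ell\log\ell)$. By (19), $\int_x^{x'}(\mu-1)$ has this same order, which proves (b).

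**(c)** For $k\ne n$, let $d_{nk}$ be the cyclic distance between $x_n$ and $x_k$. Then
$$r\le\frac{|rz_n-z_k|^2}{|z_n-z_k|^2}=r+\frac{(1-r)^2}{|z_n-z_k|^2}\le1+\frac{\pi^2}{4d_{nk}^2}.\tag{20}$$
Multiply over $k\in J\setminus\{n\}$, and use $r^P=e^{-2\pi}$ and $1-r\asymp1/P$. The result is
$$\log|q'(z_n)|=\log P+U(x_n)+O(m\log(1/\delta)),\qquad n\in J.\tag{21}$$

Let $Q$ be a polynomial of degree less than $P$, and put $c_n\equiv Q(z_n)/q'(z_n)$. For $|z|=r$,
$$\frac{Q(z)}{q(z)}=\sum_{n\in J}\frac{c_n}{z-z_n}=-\sum_{p\ge0}z^p\sum_{n\in J}c_n\bar z_n^{\,p+1}.$$
Any $P$ consecutive inner sums form a vector of norm at most $\|V\|\|\mathbf c\|$. So the root mean square of $Q/q$ on $|z|=r$ is at most $2\|V\|\|\mathbf c\|$. That of $Q$ is at least $e^{-2\pi}$ times the norm of its coefficient vector. Therefore
$$\kappa\le C\|V\|^2\,\frac{e^{\max U}}{\min_{n\in J}|q'(z_n)|}.$$
The large sieve inequality [18] states that $\|V\|^2\le P+P/\delta$ for nodes with separation $\delta$. Together with (21), this proves (c).

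**(d)** If $\rho\ge\rho_0$, then $m$ and $1/\delta$ may be taken bounded, and (2) gives $|U''|\le C$. The error in (21) is now $O(1)$. Multiplying (20) over $k\in J$ also gives $\log|q(z_n)|=U(x_n)+O(1)$ for $n\in J^c$.

The product of $|z_n-z_k|$ over $k\in I_N\setminus\{n\}$ equals $N$. Hence
$$w_n=\frac N{|q'(z_n)|}\quad(n\in J),\qquad w_n=\frac{2\pi}{|q(z_n)|}\quad(n\in J^c).$$
So $\log w_n=-U(x_n)+O(1)$ for all $n$. Since $|U''|\le C$, the extrema of $U$ differ by $O(1)$ from its extrema on the grid, which completes (d). ∎

## Appendix B. Proof of Lemma 3

Let $\nu\equiv\lfloor\tau/T\rfloor-1$. The law of $Y$ on $[0,\nu T]$ has density at most $\sqrt{\tau/(\tau-\nu T)}\le\sqrt\tau$ with respect to Wiener measure. The functional $\Phi_\varepsilon$ depends only on increments. So, if $\beta$ is a standard Brownian motion on $[0,T]$,
$$\mathrm E\,e^\Sigma\le\sqrt\tau\,\big(\mathrm E\,e^{\Phi_\varepsilon(\beta)}\big)^\nu.\tag{22}$$

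We have $\Phi_\varepsilon\le\theta T\sup|\psi|$. As $\varepsilon\downarrow0$, $\Phi_\varepsilon(y)$ decreases to
$$\Phi_0(y)\equiv\sup\Big\{\theta\int_0^T\psi(y-a)\,dt:\ 0\le y-a\le1\text{ on }[0,T]\Big\},$$
where the supremum of the empty set is $-\infty$.

To verify this, note first that $\Phi_\varepsilon\ge\Phi_0$. If $\Phi_\varepsilon(y)$ stays bounded below, then near-maximizers $(a,u)$ satisfy $y-a-u\to0$ in $L^2$. The constants $a$ are thus bounded, and converge along a subsequence. The limit is admissible in $\Phi_0(y)$, and the integrals of $\psi(u)$ converge because $\psi$ is Lipschitz. So the limit of $\Phi_\varepsilon(y)$ is at most $\Phi_0(y)$.

By (22) and dominated convergence,
$$\limsup\tau^{-1}\log\mathrm E\,e^\Sigma\le T^{-1}\log\mathrm E\,e^{\Phi_0(\beta)}.\tag{23}$$

Since $\beta(0)=0$, an admissible constant in $\Phi_0(\beta)$ has $-a\in[0,1]$. Round $-a$ up to a multiple $x$ of $1/T$. The path $x+\beta$ stays in $[0,1+1/T]$, and the integral of $\psi$ changes by $O(1)$. Hence
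$$\mathrm E\,e^{\Phi_0(\beta)}\le C(T+1)\sup_x\mathrm E\Big[e^{\theta\int_0^T\psi(x+\beta)dt};\ 0\le x+\beta\le1+1/T\text{ on }[0,T]\Big].$$

By the Feynman–Kac formula, the last expectation is $(e^{-T\mathcal S}1)(x)$, where $\mathcal S\equiv-\frac12\frac{d^2}{dx^2}-\theta\psi$ with Dirichlet conditions on $[0,1+1/T]$. The operator $e^{-\mathcal S}$ is bounded from $L^2$ to $L^\infty$, uniformly in $T$. So the expectation is at most $Ce^{-(T-1)\lambda_T}$, where $\lambda_T$ is the lowest eigenvalue of $\mathcal S$. Rescaling the interval in the Rayleigh quotient shows that $\lambda_T\to\lambda(\theta)$. Substitution into (23) proves the lemma. ∎
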